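# Gaussian Process Optimization with Online Variance Tracking: Every Arm and Every Step in $\widetilde O(T+Ad+\sqrt A\,d^{5/2})$ Total Time

Claude

*Autonomous unpublished manuscript*

## In a nutshell

The BKB algorithm of Calandriello et al. [1] keeps the posterior variances of all $A$ arms within a factor 2 at each of $T$ steps. Its regret is $\widetilde O(d\sqrt T)$, where $d$ is the effective dimension, and **each step** takes $\widetilde O(Ad^2)$ time.

We keep the same variance guarantee, as an explicit table, in $O(T)+\widetilde O(Ad+\sqrt A\,d^{5/2})$ time for the **whole run**. The pulls may be chosen by any rule, including one that reads the table. For $A\ge d^3$ this time is optimal up to logarithms in the worst case over kernels. The result holds with high probability, in unit-cost arithmetic, for any kernel with $0<k(x,x)\le\lambda$ on a finite arm set known in advance.

From this tracker we build an algorithm, TKB, with regret $\widetilde O(\sqrt{Td})$ and the same running time, for bounded RKHS norm and independent sub-Gaussian noise. The regret bound also holds if the set of available arms changes obliviously. Each change then costs an extra $\widetilde O(d)$, plus near-linear time to read the new set. The dictionary is incremental, but its size bound is a logarithmic factor larger than BKB's.

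## 1. Gaussian process optimization

We are given a set $\mathcal A$ of $A$ arms, a horizon $T\ge2$, a regularizer $\lambda$, and a kernel with $0<k(x,x)\le\lambda$. At step $t$ the learner pulls $x_t$ from a nonempty available set $\mathcal A_t\subseteq\mathcal A$ and sees $y_t=f(x_t)+\eta_t$. The setting of [1] is $\mathcal A_t=\mathcal A$. Regret and posterior variance are

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\Big),\qquad \sigma_t^2(x)=\frac{k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x)}{\lambda},$$

where $K_t$ is the kernel matrix of the first $t$ pulls and $k_t(x)=(k(x_s,x))_{s\le t}$.

**Assumption (for regret only).** The RKHS norm of $f$ is at most $F$. The $\eta_t$ are independent, centered and $\xi$-sub-Gaussian. Both $F$ and $\xi$ are known. The sets $\mathcal A_t$ are fixed before the run and revealed online.

**Cost.** A kernel evaluation, an exact real operation, a random draw and a pull each cost one unit. An available set is announced as a list at $t=1$ and whenever it changes. Let $N$ be the number of announcements and $M$ their total length. The notation $\widetilde O$ hides powers of $\log(AT/\delta)$.

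## 2. Effective dimension and information gain

For the pulls actually made, define

$$d_{\rm eff}(t)=\operatorname{tr}K_t(K_t+\lambda I)^{-1},\qquad \Gamma_t=\ln\det(I+K_t/\lambda),\qquad d=1+d_{\rm eff}(T).$$

Neither $d_{\rm eff}$ nor $\Gamma$ increases when pulls are removed or $\lambda$ is raised, and $d_{\rm eff}\le A$. Let $\gamma_T$ be the maximum of $\Gamma_T$ over all sequences of pulls. We use the standard bounds

$$\sum_{s\le t}\sigma_{s-1}^2(x_s)\le2\Gamma_t,\qquad d_{\rm eff}(t)\le\Gamma_t\le d_{\rm eff}(t)\,(1+\ln(1+t)).\tag{1}$$

The first follows from $\Gamma_t=\sum_s\ln(1+\sigma^2_{s-1}(x_s))$ and $\sigma^2\le1$. The others hold eigenvalue by eigenvalue.

## 3. BKB and its successors

**Cheaper UCB.** BKB approximates GP-UCB [2] using a dictionary of $O(d_{\rm eff}\log(t/\delta))$ points, resampled at every step. Later methods batch the updates [3], repeat a few arms many times [4], or update incrementally in the contextual setting [5]. Their regret bounds remain $\widetilde O(\gamma_T\sqrt T)$.

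**Lower regret.** The rate $\widetilde O(\sqrt{T\gamma_T})$ is attained by SupKernelUCB [6], by elimination [7, 8], and by sparse elimination [9]. Ma and Scarlett [10] prove a lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ for non-constant kernels on finite domains.

**The remaining cost.** A variance is a quadratic form in about $d$ kernel values, so computing it directly costs $d^2$. Online leverage sampling [11, 12] combined with rank-one updates maintains all variances in $O(T)+\widetilde O(Ad^2)$ time. This is the best bound we know from published tools. Even for a fixed data set, recursive sampling takes $\widetilde O(Ad^2)$ time [13]. Random probes can estimate the term subtracted from $k(x,x)$ [14], but relative accuracy is lost in the subtraction.

**Problem:** can all variances be followed online, through about $d$ adaptive changes of the posterior, at a total cost of about $d$ per arm?

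## 4. Tracked Kernel Bandits (TKB)

The tracker rests on three observations.

- A variance can halve only logarithmically often, so an arm rarely needs refreshing.
- Stale arms can be found by testing random sums of arms.
- Many variances can be refreshed together by using kernel values *between the arms being refreshed*.

**Notation.** A tracker divides the kernel by its regularizer. We may therefore take $\lambda=1$ and $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $\|\phi(x)\|\le1$. The features lie in dimension at most $A$ and are never computed.

After $i$ insertions, the dictionary is a list $Z=(z_1,\dots,z_i)$ with weights $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_i)$. Put $H_i=I+\sum_{j\le i}\omega_j\phi(z_j)\phi(z_j)^\top$ and

$$C_i(x,y)=\phi(x)^\top H_i^{-1}\phi(y)=k(x,y)-k_Z(x)^\top(K_Z+\Omega^{-1})^{-1}k_Z(y).\tag{2}$$

Let $v_i(x)=C_i(x,x)$. By the Sherman–Morrison formula,

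$$v_{i-1}(x)-v_i(x)=c_i(x)^2,\qquad c_i(x)=\frac{\sqrt{\omega_i}\,C_{i-1}(x,z_i)}{\sqrt{1+\omega_iv_{i-1}(z_i)}}.$$

The function $c_i$ is a linear combination of $k(\cdot,z_1),\dots,k(\cdot,z_i)$. Its coefficients and the inverse in (2) are obtained in $O(i^2)$ time per insertion. For a block $B$ of indices, write $c_B(x)=(c_j(x))_{j\in B}$.

Set $q=\lceil C\ln(AT/\delta)\rceil$ for a large absolute constant $C$. Also set $J=1+\lfloor\log_2T\rfloor$ and $\tau=1/(20J)$. A *sketch* is a matrix with $q$ rows and independent uniform entries $\pm1/\sqrt q$.

> **TRACK.** Start with $i=0$ and the table $u_0(x)=k(x,x)$. On each pull $x_s$:
>
> 1. Set $p_s=\min\{1,q\,u_i(x_s)\}$. Let $w_s=1/p_s$ with probability $p_s$, and $w_s=0$ otherwise. If $w_s=0$, stop.
> 2. Increase $i$ and append $(z_i,\omega_i)=(x_s,w_s)$.
> 3. For each $h\ge0$ with $2^h\mid i$, let $B=(i-2^h,i]$ and draw a fresh sketch $\Pi_B$. Flag every $x$ with $\|\Pi_Bc_B(x)\|^2\ge\tau\,u_{i-2^h}(x)$, using the search in Lemma 4.
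> 4. Obtain $u_i$ from $u_{i-1}$ by refreshing the flagged entries with Lemma 1.

We write $\widetilde\sigma_t^2$ and $\mathcal S_t$ for the table and the dictionary after $t$ pulls.

**Levels.** TKB has $L=\lceil\log_4T\rceil$ levels. Each runs its own TRACK, with regularizer $4\lambda$, on the pulls assigned to it. Let the epoch $E_i$ consist of the level's pulls after insertion $i-1$, up to and including insertion $i$. Let $P_i$ be the orthogonal projection onto the span of $\phi(z_1),\dots,\phi(z_i)$. Starting from $\hat\theta_0=0$, the level updates at each insertion:

$$\hat\theta_i=\hat\theta_{i-1}+H_i^{-1}P_{i-1}\sum_{s\in E_i}\big(y_s-\langle\hat\theta_{i-1},\phi(x_s)\rangle\big)\phi(x_s).\tag{3}$$

An arm is *settled* at level $\ell$ from the first $i\ge0$ with $u_i(x)\le4^{-\ell}$. At that moment we permanently store $\hat f_\ell(x)=\langle\hat\theta_i,\phi(x)\rangle$. Let

$$\beta=\sqrt3\,\Big(2\sqrt\lambda F+\xi\sqrt{2\ln(4AL/\delta)}\Big).$$

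> **TKB, step $t$.** Set $U=\mathcal A_t$. For $\ell=1,\dots,L$:
>
> 1. If $U$ contains an arm not settled at level $\ell$, pull the first such arm, assign the pull to level $\ell$, and end the step.
> 2. Otherwise keep only the $x\in U$ with $\hat f_\ell(x)\ge\max_U\hat f_\ell-2\beta2^{-\ell}$.
>
> If no level takes the step, pull the first arm of $U$.

One further TRACK, with regularizer $\lambda$, receives all pulls and reports $\widetilde\sigma_t^2$. It does not affect decisions.

**Origins of the ideas.** Step 1 of TRACK is online leverage sampling [11, 12]. Dyadic blocks with heavy-hitter search come from van den Brand et al. [15], who maintain leverage scores of explicitly given vectors. The refresh combines a diagonal estimator [16] with decorrelation by random conditioning [17]. The levels are those of [6]. Update (3) is a delayed, sketched online Newton step [12, 18], and its analysis follows the energy arguments of adaptive filtering [19].

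## 5. Main result: fast tracking and near-optimal regret

**Theorem.** *Let $0<k(x,x)\le\lambda$ on $\mathcal A$ and $0<\delta\le1/2$.*

**(a)** *Let the pulls be chosen by any rule that may use past rewards, tables and dictionaries, and its own randomness. With probability at least $1-\delta$, TRACK satisfies, for all $t\le T$ and $x\in\mathcal A$,*

$$\sigma_t^2(x)/2\le\widetilde\sigma_t^2(x)\le2\sigma_t^2(x),\qquad|\mathcal S_t|\le q\,(1+8\Gamma_t),$$

*and it uses $\widetilde O(Ad)$ space and total time*

$$O(T)+\widetilde O\big(Ad+\sqrt A\,d^{5/2}\big).$$

**(b)** *Under the Assumption, with probability at least $1-\delta$, TKB satisfies the variance and dictionary bounds in (a), has regret*

$$R_T\le76\,\beta\sqrt{T(1+\Gamma_T)}=\widetilde O\big((\sqrt\lambda F+\xi)\sqrt{Td}\big),$$

*and runs in total time $O(T)+\widetilde O\big(M+(A+N)d+\sqrt A\,d^{5/2}\big)$. For a fixed arm set, this is the time in (a).*

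- Apart from $O(1)$ per pull and logarithms, a whole run on a fixed set costs no more than one step of BKB.
- The bound improves on $Ad^2$ by a factor of order $\min\{d,\sqrt{A/d}\}$, without fast matrix multiplication.
- The regret rate is the known near-optimal one. The improvement over [6–9] is in computation.
- The dictionary bound exceeds BKB's by a logarithmic factor, and both it and $\beta$ involve $\log A$.
- Unlike [5], we need all arms in advance. We also track variances only, and TKB does not imitate the choices of GP-UCB.

The table below is for a fixed arm set and omits logarithms. Earlier methods are implemented by enumerating the arms. Since $d$ depends on the trajectory, we use the common bound $\gamma=1+\gamma_T$.

| Algorithm | Regret | Total time | Variances of all arms |
|---|---|---|---|
| BKB [1] | $\gamma\sqrt T$ | $TA\gamma^2$ | every step |
| MINI-GP-UCB [4] | $\gamma\sqrt T$ | $T+A\gamma^3+\gamma^4$ | at its switches |
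| Sampling [11, 12] with rank-one updates | not a bandit rule | $T+A\gamma^2$ | every step |
| **TRACK / TKB** | $\sqrt{T\gamma}$ | $T+A\gamma+\sqrt A\gamma^{5/2}$ | every step, any rule |

## 6. No stale variances: proof of (a)

For a sketch $\Pi$ and a fixed vector $a$, Achlioptas [20] shows that

$$\tfrac12\|a\|^2\le\|\Pi a\|^2\le\tfrac32\|a\|^2\quad\text{with probability at least }1-2e^{-q/24}.\tag{4}$$

We call an event *rare* if its probability is at most $\operatorname{poly}(A,T)\,e^{-cq}$ for an absolute $c>0$. For large $C$, the rare events in Sections 6 and 7 have total probability at most $\delta/2$, counting all trackers.

### Refreshing many arms together

**Lemma 1.** *Fix $i\ge1$ and a set $X$ of $b\ge1$ arms. Suppose we know values $u$ with $v_i\le u\le4v_i$ on $X$. In time $O(q(bi+\sqrt b\,i^2))$ we can compute $u'$ such that $v_i\le u'\le\frac54v_i$ on $X$, except on a rare event.*

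*Proof.* The matrix $Q(x,y)=C_i(x,y)/\sqrt{u(x)u(y)}$ on $X$ is positive semidefinite, with diagonal in $[\frac14,1]$. For a list $Y$ of arms in $X$, define

$$Q^Y=Q-Q_{\cdot Y}(I+Q_{YY})^{-1}Q_{Y\cdot}.$$

Then $0\preceq Q^Y\preceq Q$, and appending $y$ to the list gives

$$Q^Y(x,x)-Q^{Y,y}(x,x)=\frac{Q^Y(x,y)^2}{1+Q^Y(y,y)}\ge\frac12Q^Y(x,y)^2.$$

Let $n=\min\{\lceil\sqrt b\rceil,i\}$. Append $n$ independent uniform arms of $X$ to the empty list. The decreases above sum to at most 1. So if $Y$ is the prefix whose length is uniform in $\{0,\dots,n-1\}$, then for every $x$,

$$\mathbb E\,\frac1b\sum_{y\in X}Q^Y(x,y)^2\le\frac2n.\tag{5}$$

Independently, cut a random ordering of $X$ into consecutive groups of size $n$, with the last possibly smaller. Let $G(x)$ be the group of $x$. Any $y\ne x$ belongs to $G(x)$ with probability at most $n/b$.

Choose $W$ with $WW^\top=(I+Q_{YY})^{-1}$ and independent random sign vectors $g,g'$. Define

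$$\widehat Q(x)=g_x\sum_{y\in G(x)}Q^Y(x,y)\,g_y+(Q_{xY}Wg')^2.$$

Condition on $Y$ and the groups. The two terms are then independent.

- The first has mean $Q^Y(x,x)$ and variance $\sum_{y\in G(x)\setminus\{x\}}Q^Y(x,y)^2$.
- The second has mean $\mu=Q(x,x)-Q^Y(x,x)\le1$ and variance at most $2\mu^2\le2$.

The conditional mean of $\widehat Q(x)$ is thus always $Q(x,x)$. By (5), its unconditional variance is at most $4$.

Average a sufficiently large constant number of independent copies, and take the median of $q$ such averages. By the Chebyshev and Hoeffding inequalities, this estimates $Q(x,x)\ge\frac14$ to relative error $\frac19$, except with probability $e^{-q/8}$. Multiplying by $\frac98u(x)$ gives $u'(x)$. If the result is not positive, which happens only on failure, keep $u(x)$.

It remains to bound the cost of one copy. By (2), multiplying a vector by a submatrix of $Q$ with at most $i$ rows and columns costs $O(i^2)$. Forming and factoring $I+Q_{YY}$ therefore costs $O(ni^2)$. Each group needs a constant number of such products. The total is $O((n+b/n)i^2)=O(bi+\sqrt b\,i^2)$. ∎

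### The table stays accurate

We first study the *reference process*, in which step 3 finds the flagged arms by testing every arm. Lemma 4 will show that a fast search gives the same process.

**Lemma 2.** *Except on a rare event, $v_i\le u_i\le\frac74v_i$ for all $i$.*

*Proof.* Each $\Pi_B$ is drawn after $c_B$ is determined. We may therefore assume (4) for every block and arm. Each refresh also uses fresh randomness, so we may assume that it succeeds whenever its hypothesis holds.

We use induction on $i$, starting from $u_0=v_0$. The claim at $i-1$ gives $\omega_iv_{i-1}(z_i)\le1$: either $\omega_i=1$, or $\omega_i=1/(q\,u_{i-1}(z_i))$. Hence $H_i\preceq2H_{i-1}$, and $v_i\le u_{i-1}\le4v_i$. So Lemma 1 applies at insertion $i$.

Fix $x$, and let $j\le i$ be its last refresh, or $j=0$ if there was none. Then $u_i(x)=u_j(x)$ and $v_j(x)\le u_j(x)\le\frac54v_j(x)$.

The interval $(j,i]$ is a disjoint union of at most $2J$ dyadic blocks. None of them flagged $x$, and each began with table value $u_j(x)$. By (4), each has $\|c_B(x)\|^2<2\tau u_j(x)$. Thus

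$$v_i(x)\ge v_j(x)-4J\tau\,u_j(x)\ge\big(\tfrac45-\tfrac15\big)u_j(x)\ge\tfrac47u_i(x).$$

Finally, $v_i(x)\le v_j(x)\le u_i(x)$. ∎

### Sampling under adaptive pulls

The next lemma allows the normalization to change with the data. Sampling from adaptive streams has been studied before, for example in [21], and we claim no priority for this lemma. *Predictable* means determined before $w_s$ is drawn.

**Lemma 3.** *Let $a_s\in\mathbb R^n$ and $D_s\in\mathbb R^{n\times n}$ be predictable, with $\|D_s\|\le1$ and $\operatorname{tr}(I-D_sD_s^\top)\le1$. Let $\chi_s$ be the indicator that $p_s=1$ or $\|a_s\|^2\le3p_s/q$. Fix a sign, put $X_0=0$, and let*

$$X_s=D_sX_{s-1}D_s^\top+\chi_s\big(\pm(w_s-1)-\tfrac1{16}\big)a_sa_s^\top.$$

*Then $X_s\preceq\frac1{16}I$ for all $s\le T$, except with probability $(n+T)e^{-q/768}$.*

*Proof.* Let $\vartheta=q/48$. For symmetric $X$ and $\|y\|\le1$, Jensen's inequality gives

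$$e^{\vartheta y^\top Xy}\le y^\top e^{\vartheta X}y+1-\|y\|^2.$$

Take $y=D^\top e$ and sum over an orthonormal eigenbasis $\{e\}$ of $DXD^\top$. For $D=D_s$, this yields

$$\operatorname{tr}e^{\vartheta DXD^\top}\le\operatorname{tr}e^{\vartheta X}+1.\tag{6}$$

Let $\Delta_s$ be the rank-one term in the recursion. We claim that, conditionally on the past, $\mathbb E\,e^{\vartheta\Delta_s}\preceq I$. This is immediate if $\chi_s=0$ or $p_s=1$.

Otherwise, $Y=\pm\vartheta(w_s-1)\|a_s\|^2$ is centered and satisfies

$$|Y|\le\tfrac1{16},\qquad \mathbb EY^2\le\vartheta^2\|a_s\|^4/p_s\le\vartheta\|a_s\|^2/16.$$

Hence $\mathbb Ee^Y\le1+\mathbb EY^2\le e^{\vartheta\|a_s\|^2/16}$, which proves the claim.

The Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ and (6) now show that $\operatorname{tr}e^{\vartheta X_s}+T-s$ is a nonnegative supermartingale. It starts at $n+T$, and it exceeds $e^{\vartheta/16}$ whenever the conclusion fails. The maximal inequality finishes the proof. ∎

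**Variance bound.** Put $V_t=I+\sum_{s\le t}\phi(x_s)\phi(x_s)^\top$, so that $\sigma_t^2(x)=\phi(x)^\top V_t^{-1}\phi(x)$. Let $H(t)$ be the dictionary matrix $H_i$ after $t$ pulls. Apply Lemma 3 with both signs and

$$a_s=V_s^{-1/2}\phi(x_s),\qquad D_s=V_s^{-1/2}V_{s-1}^{1/2}.$$

The hypotheses hold because $D_sD_s^\top=I-a_sa_s^\top$ and $\|a_s\|\le1$. If $\chi_1=\dots=\chi_t=1$, the conclusion reads

$$\pm(H(t)-V_t)-\tfrac1{16}(V_t-I)\preceq\tfrac1{16}V_t,$$

and therefore

$$\tfrac78V_t\preceq H(t)\preceq\tfrac98V_t.\tag{7}$$

Together with Lemma 2, this gives

$$\tfrac89\sigma_t^2\le\widetilde\sigma_t^2\le2\sigma_t^2.\tag{8}$$

In particular, $\|a_{t+1}\|^2\le\sigma_t^2(x_{t+1})\le\frac98\widetilde\sigma_t^2(x_{t+1})$, so $\chi_{t+1}=1$. By induction from $t=0$, (7) and (8) hold at all times.

**Dictionary bound.** The process $\exp(|\mathcal S_t|-2\sum_{s\le t}p_s)$ is a supermartingale. So, except with probability $e^{-q}$, (8) and (1) give, for all $t$,

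$$|\mathcal S_t|\le q+2\sum_{s\le t}p_s\le q+8q\Gamma_t.$$

Write $m=|\mathcal S_T|$. Then $m=\widetilde O(d)$.

### Finding the stale arms

**Lemma 4.** *Except on a rare event, the total number of flags is $\widetilde O(A)$, and all executions of step 3 can be carried out in $\widetilde O(Am+m^2)$ time and space.*

*Proof.* For $B=(j,i]$, define the mass of an arm as

$$\mu_B(x)=\|\Pi_Bc_B(x)\|^2/u_j(x).$$

An arm is flagged exactly when its mass is at least $\tau$. By (4) and Lemma 2,

$$\mu_B(x)\le\frac32\cdot\frac{v_j(x)-v_i(x)}{v_j(x)}\le\frac32\ln\frac{v_j(x)}{v_i(x)}.$$

For each block length, these logarithms telescope. By (7), $v_0(x)/v_m(x)\le\|H_m\|\le2+2T$. Hence

$$\sum_B\sum_x\mu_B(x)\le\tfrac32JA\ln(2+2T).\tag{9}$$

Dividing by $\tau$ bounds the number of flags.

*The structure.* For each $h<J$, keep a balanced binary tree whose leaves are the arms. Draw a private sketch with columns $g_x$, $x\in\mathcal A$, once at the start. While the current block of length $2^h$ is $(j,j+2^h]$, node $\nu$ stores

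$$\Lambda_\nu=\sum_{x\in\nu}g_x\,k_Z(x)^\top/\sqrt{u_j(x)}.$$

An insertion adds one column at every node, which takes $O(qA)$ time bottom-up. After a block has been tested and the table refreshed, we update the normalization of each arm refreshed during that block. This takes $O(qm\log(2A))$ time per arm. Total maintenance and storage are therefore $\widetilde O(Am)$.

*The search.* At the end of $B$, compute the coefficient matrix $\Xi_B$ satisfying $\Pi_Bc_B(x)=\Xi_B^\top k_Z(x)$. This takes $O(q|B|m)$ time, or $\widetilde O(m^2)$ over all blocks. For any node, $\|\Lambda_\nu\Xi_B\|_F^2$ can then be computed in $O(q^2m)$ time.

Start at the root, and visit the children of a node whenever this number is at least $\tau/2$. At each visited leaf, test $\mu_B(x)\ge\tau$ exactly.

*Correctness.* The reference process does not use the $g_x$, so it is independent of them. Apply (4) along the reference process to each column of $\Lambda_\nu\Xi_B$. Except on a rare event, all nodes and blocks satisfy

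$$\tfrac12\sum_{x\in\nu}\mu_B(x)\le\|\Lambda_\nu\Xi_B\|_F^2\le\tfrac32\sum_{x\in\nu}\mu_B(x).$$

On this event, the search reaches every flagged arm, and the leaf test rejects all others. Couple the two processes by using the same remaining randomness. By induction they produce the same tables and dictionaries, and so receive the same pulls.

*Cost.* A node whose children are visited has mass at least $\tau/3$. Nodes at the same depth are disjoint, and there are at most $2m$ blocks. By (9), all searches together visit $\widetilde O(A+m)$ nodes. ∎

**Total time.** Step 1 costs $O(1)$ per pull, and maintaining (2) costs $O(m^3)$ in total. Let $b_i$ be the number of arms refreshed at insertion $i$. Lemma 4 gives $\sum_ib_i=\widetilde O(A)$. By Lemma 1 and Cauchy–Schwarz, all refreshes cost

$$\widetilde O\Big(m\sum_ib_i+m^2\sum_i\sqrt{b_i}\Big)=\widetilde O\big(Am+\sqrt A\,m^{5/2}\big).$$

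Since $m=\widetilde O(d)$ and $d\le A+1$, this absorbs the other terms. The space is $\widetilde O(Am+m^2)=\widetilde O(Ad)$. This proves (a). ∎

## 7. Regression without the full Gram matrix: proof of (b)

Update (3) uses every reward but only the sampled matrix $H_i$. We show that its error is nevertheless controlled by $v_i$.

Fix one level. With its regularizer $4\lambda$, we have $\|\phi(x)\|^2\le\frac14$ and $f(x)=\langle\theta,\phi(x)\rangle$, where $\|\theta\|\le2\sqrt\lambda F$. Index the level's pulls by $s$. Given its arms and weights, $\hat\theta_i-\theta$ is a linear function of $\zeta=(\theta,\eta)$, which has dimension at most $A+T$. Write $\|a\|_H^2=a^\top Ha$.

**Lemma 5.** *Except on a rare event, these linear maps satisfy, for all $i$ and all vectors $\zeta$,*

$$\|\hat\theta_i-\theta\|_{H_i}^2\le3\|\zeta\|^2.$$

*Proof.* Assume $v_i\le u_i$ throughout, as in Lemma 2.

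*Epochs are short.* Since $(1-p)e^p\le1$, a stretch of non-inserted pulls from a given starting index reaches $\sum p_s>q/4$ with probability at most $e^{-q/4}$. Exclude this for all starting indices. A non-inserted pull in $E_i$ has $v_{i-1}(x_s)\le p_s/q$, and the inserted pull has $v_{i-1}(x_s)\le\frac14$. Thus

$$\sum_{s\in E_i}v_{i-1}(x_s)\le\tfrac12.\tag{10}$$

*The projection loses little.* For $s\in E_i$, let $\psi_s=(I-P_{i-1})\phi(x_s)$. This vector is predictable. Since $H_{i-1}$ is the identity on the range of $I-P_{i-1}$, we have $\|\psi_s\|^2\le v_{i-1}(x_s)$.

The $\psi_s$ of inserted pulls are mutually orthogonal and satisfy $w_s\|\psi_s\|^2\le\frac14$. So $\sum_sw_s\psi_s\psi_s^\top\preceq\frac14I$. Apply Lemma 3 with $a_s=\psi_s$, $D_s=I$ and the minus sign. All $\chi_s$ equal 1, and we get

$$\sum_s\psi_s\psi_s^\top\preceq\tfrac{16}{15}\big(\tfrac14+\tfrac1{16}\big)I=\tfrac13I.\tag{11}$$

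*One epoch.* For $s\in E_i$, define

$$r_s=\langle\hat\theta_{i-1}-\theta,\phi(x_s)\rangle,\qquad e_s=\eta_s-r_s,\qquad\epsilon_s=\langle\theta,\psi_s\rangle.$$

The sum in (3) is $g=\sum_{s\in E_i}e_s\phi(x_s)$. Since $\hat\theta_{i-1}$ lies in the range of $P_{i-1}$,

$$\langle\hat\theta_{i-1}-\theta,P_{i-1}\phi(x_s)\rangle=r_s+\epsilon_s.$$

Also, $H_i\succeq H_{i-1}$, and $P_{i-1}$ commutes with $H_{i-1}$. By Cauchy–Schwarz and (10),

$$\|P_{i-1}g\|^2_{H_i^{-1}}\le\|g\|^2_{H_{i-1}^{-1}}\le\tfrac12\sum_{s\in E_i}e_s^2.$$

Expanding the square in (3) now gives

$$\begin{aligned}\|\hat\theta_i-\theta\|^2_{H_i}-\|\hat\theta_{i-1}-\theta\|^2_{H_{i-1}}&\le\sum_{s\in E_i}\Big[w_sr_s^2+2(r_s+\epsilon_s)e_s+\tfrac12e_s^2\Big]\\&\le\sum_{s\in E_i}\Big[(w_s-\tfrac98)r_s^2+\tfrac54\eta_s^2+4\epsilon_s^2\Big].\end{aligned}\tag{12}$$

The last line uses $2r_se_s=\eta_s^2-r_s^2-e_s^2$, then $2\epsilon_se_s\le4\epsilon_s^2+\frac14e_s^2$, and then $e_s^2\ge\frac12r_s^2-\eta_s^2$.

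*Induction.* Write $r_s=\langle\rho_s,\zeta\rangle$, where $\rho_s$ is predictable. Apply Lemma 3 with $a_s=\rho_s$, $D_s=I$ and the plus sign.

The claim holds at $i=0$. If it holds before $i$, then $\|\rho_s\|^2\le3v_{j-1}(x_s)$ for every $s\in E_j$ with $j\le i$. All these pulls therefore have $\chi_s=1$, and summing over them gives

$$\sum_s\big(w_s-\tfrac{17}{16}\big)r_s^2\le\tfrac1{16}\|\zeta\|^2.$$

Summing (12) over epochs and using (11),

$$\|\hat\theta_i-\theta\|^2_{H_i}\le\|\theta\|^2+\tfrac1{16}\|\zeta\|^2+\tfrac54\|\eta\|^2+\tfrac43\|\theta\|^2\le3\|\zeta\|^2.\qquad∎$$

**Confidence intervals.** Give each level its own independent copy of the noise sequence, with one more copy for unassigned steps. This leaves the law of the run unchanged, because each step is assigned before its noise is seen.

Fix $\ell$. Condition on all internal randomness and on the noise of the levels below $\ell$. Whether a step goes to a level at most $\ell$, and which arm it then pulls, depends only on:

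- the available set;
- the stored estimates of levels below $\ell$;
- the settled arms of levels up to $\ell$.

Tables do not use their own level's rewards. By induction on $t$, the conditioning therefore fixes all pulls, weights and settling times of level $\ell$. The noise of that level remains independent and sub-Gaussian.

For a settled arm, write $\hat f_\ell(x)-f(x)=\langle a_x,\theta\rangle+\langle a'_x,\eta\rangle$. The coefficients are fixed by the conditioning. Since $v_i(x)\le4^{-\ell}$ at the settling time, Lemma 5 gives $\|a_x\|,\|a'_x\|\le\sqrt3\,2^{-\ell}$. Apply the sub-Gaussian tail bound and a union bound over arms and levels. Outside the rare events and an event of probability $\delta/2$,

$$|\hat f_\ell(x)-f(x)|\le\beta2^{-\ell}\quad\text{for every stored estimate.}$$

**Regret.** On this event, the best available arm is never removed. Every survivor of level $\ell$ has gap at most $4\beta2^{-\ell}$. All arms are settled at level 1 from the start. Hence a pull assigned to level $\ell$ has gap at most $8\beta2^{-\ell}$, and an unassigned pull has gap at most $4\beta/\sqrt T$.

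Let $T_\ell$ be the number of pulls assigned to level $\ell$. Each had table value above $4^{-\ell}$. By (8), (1) and monotonicity of $\Gamma$,

$$T_\ell\,4^{-\ell}\le4\Gamma_T.$$

The levels with $2^\ell\le\sqrt{T/\Gamma_T}$ contribute at most $8\sqrt{T\Gamma_T}$ to $\sum_\ell T_\ell2^{-\ell}$. The others contribute at most $\sqrt{T\Gamma_T}$, because $\sum_\ell T_\ell\le T$. Therefore

$$R_T\le72\beta\sqrt{T\Gamma_T}+4\beta\sqrt T\le76\beta\sqrt{T(1+\Gamma_T)}.$$

**Time.** Part (a) applies to each of the $L+1$ trackers, whose effective dimensions are all at most $d$. Each pull goes to at most two trackers. There are three further costs.

1. *Decisions.* The choice of arm and level changes only after an announcement or an insertion, so we recompute it only then. This takes $\widetilde O(M+Ad)$ time.
2. *Updates.* Store $\hat\theta_i$ by its coefficients on the dictionary. Maintain the inverse Gram matrix of a maximal linearly independent sublist of $Z$. Then $P_{i-1}$ and $H_i^{-1}$ can be applied in $O(m^2)$ time, given $\sum_se_sk_Z(x_s)$. Merging consecutive pulls of the same arm, this sum costs $O(1)$ per pull and $O(m)$ per recomputed decision. The total is $O(T)+\widetilde O(Nd+d^3)$.
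3. *Settling.* We scan the table after each insertion and evaluate $\hat f_\ell(x)$ once per arm and level. This takes $\widetilde O(Ad)$ time.

Adding these costs proves (b). ∎

## 8. The term $Ad$ is necessary for tracking

We use a clustering instance of the kind used for kernel regression in [22].

**Proposition.** *Let $6\le r<A$ and $\lambda=1$. There are a family of kernels and a sequence of $4r$ pulls, with $d_{\rm eff}=4r/5$, for which the following holds. Suppose a tracker accesses the arms only through kernel evaluations. Suppose also that, on each kernel, with probability at least $1/2$ it keeps a factor-2 table using at most $n$ evaluations. Then $n\ge(A-r)r/(2e)$.*

*Proof.* Give arms $1,\dots,r$ the labels $1,\dots,r$. Give the other $b=A-r$ arms arbitrary labels in $\{1,\dots,r\}$. Let $k(x,y)=1$ when the labels agree, and $0$ otherwise.

Pull arms $1,\dots,r$ four times each, in order. An arm's variance falls from $1$ to $1/5$ when its label is pulled. Factor-2 tables therefore determine all labels.

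Fix the tracker's randomness so that it succeeds on at least $r^b/2$ labelings. Omit queries between arms already connected by answers equal to 1. At most $b$ of the remaining answers equal 1, because each merges two components and at least $r$ components remain.

With $n'=\max\{n,b\}$, there are thus at most $\sum_{j\le b}\binom{n'}j\le(en'/b)^b$ answer sequences. This must be at least $r^b/2$, so $n'\ge br/(2e)$. Since $r\ge6$, this exceeds $b$, and hence $n'=n$. ∎

Reading the pulls takes $\Omega(T)$ time, and $\sqrt A\,d^{5/2}\le Ad$ when $A\ge d^3$. In that range, the time in (a) is optimal up to logarithms. For smaller $A$, we do not know whether the term $\sqrt A\,d^{5/2}$ is needed.
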